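\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\logwidth}{\mathsf{logwidth}}
\newcommand{\poswidth}{\mathsf{poswidth}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\ran}{\mathsf{ran}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\el}[1]{\mathbf{#1}}

\title{Tight Width Minimisation Fails for Quantified Conjunctive Queries
with Inequalities or One Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

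\begin{document}
\maketitle

\begin{abstract}
The \emph{width} of a formula is the largest number of free variables in any of
its subformulae. For existential-positive queries and for self-join-free
\emph{quantified conjunctive queries} (\emph{QCQs}), the least width of an
equivalent first-order sentence is known to be attained without negation. We
show that this fails, by the largest possible order of magnitude, once QCQs may
contain inequalities or a single disjunction. We give two families of sentences
with $O(n)$ atoms that are equivalent to sentences of width $2$, although every
equivalent sentence without negated relation symbols has width $\Omega(n)$. The
first family consists of self-join-free conjunctive queries with inequalities.
The second consists of equality-free conjunctive queries, with self-joins,
conjoined with the clause $\forall x \forall y\,(N(x,y) \lor E(x,y))$.
Consequently, Lyndon's positivity theorem fails for $k$-variable logic for every
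$k \geq 2$. We also give a three-variable sentence that is monotone in a
relation symbol on finite structures, but is not equivalent there to any
sentence positive in that symbol, even in infinitary logic with finitely many
variables.
\end{abstract}

\section{Introduction}

\para{Background}
The cost of evaluating a first-order query bottom-up is governed by its
\emph{width}, the largest number of free variables in any subformula. One would
therefore like to replace a query $\varphi$ by an equivalent first-order
sentence of least width. This least width is the \emph{logical width} of
$\varphi$. It is not computable, even for positive sentences~\cite{BC14}.

For some classes of queries it is nevertheless well understood, because an
optimal sentence can always be found inside the class. We call such a class
\emph{tight}. Bova and Chen~\cite{BC19} proved that existential-positive queries
form a tight class. Chen, Mogavero and Thompson~\cite{CMT26} proved the same for
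self-join-free \emph{quantified conjunctive queries} (\emph{QCQs}), which are
built using $\land$, $\exists$ and $\forall$ and repeat no relation symbol. They
showed that an optimal query is reached by the rewriting rules of Chen and
Mengel~\cite{CM26}, and conjectured that this method works for all QCQs after
passing to a suitable core.

\para{Beyond Quantified Conjunctive Queries}
We ask whether these results extend to slightly richer queries. One natural
addition is disjunction. It turns QCQs into equality-free positive logic, which
has the connectives and quantifiers of both tight classes above. Another is the
inequality $x \neq y$, a standard feature of query languages.

It is easy to see that the rules of~\cite{CM26} do not suffice for inequalities.
Consider
\[
  \exists x_1 \cdots \exists x_n \forall y \exists z
  \Bigl( z \neq y \land \bigwedge_{i=1}^n R_i(z,x_i) \Bigr)
  \quad\equiv\quad
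  \exists z \exists z' \Bigl( z \neq z' \land
  \bigwedge_{i=1}^n \exists x \bigl( R_i(z,x) \land R_i(z',x) \bigr) \Bigr).
\]
Both sentences say that some tuple $x_1,\dots,x_n$ has two common neighbours,
and the right one has width $3$. The rules treat $\neq$ like any other binary
symbol, and with such a symbol the left sentence has logical width
$n+2$~\cite[Section~1]{CMT26}. So rewriting cannot go below $n+2$.

This example leaves room for a repair, since the better sentence is again a QCQ
with inequalities. One might hope to find it with more rules or with a notion of
core. To rule out all such repairs, we study the \emph{positive width} of a
query. This is the least width of an equivalent sentence in which no relation
symbol is negated. That sentence may be arbitrarily long, and it may use
self-joins, disjunctions, equalities, inequalities and both quantifiers.

\para{Contributions}
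Our main result separates logical width from positive width for both extensions.

\begin{theorem}[Main Result]\label{thm:main}
For all sufficiently large $n$, each of the following classes contains a
sentence with $O(n)$ atoms, logical width $2$, and positive width $\Omega(n)$:
\begin{enumerate}
\item self-join-free conjunctive queries with inequalities, over unary relation
symbols;
\item sentences $\gamma \land \forall x \forall y\,(N(x,y) \lor E(x,y))$, where
$\gamma$ is a conjunctive query over unary and binary relation symbols, with
self-joins but without equalities or inequalities.
\end{enumerate}
In both cases the signature grows with $n$.
\end{theorem}

Thus the theorem of~\cite{CMT26} does not extend to inequalities, even without
universal quantifiers. Their conjecture cannot be extended to QCQs with one
disjunction, and the theorem of~\cite{BC19} does not survive the addition of one
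universal clause. In each case, an optimiser that never negates a relation
symbol cannot guarantee a width bounded by any function of the optimum.

The gap has the largest possible order. A sentence in these classes with $O(n)$
atoms has width $O(n)$, and there is no gap at logical width $1$
(Proposition~\ref{prop:optimal}).

\para{On preservation theorems}
Tightness of existential-positive logic yields the homomorphism preservation
theorem for $k$-variable logic~\cite{BC19}. The {\L}o\'s--Tarski theorem, in
contrast, fails for $k \geq 3$ variables~\cite{ABN95} and for two
variables~\cite{GR99}. Rosen and Weinstein~\cite{RW95} showed that, starting
from three variables, no fixed number of extra variables restores it; see
\cite{ABN23} for a survey. These counterexamples measure the cost of avoiding a
quantifier, with negated atoms freely available.

Theorem~\ref{thm:main} settles the corresponding question for Lyndon's theorem,
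which says that a sentence preserved under surjective homomorphisms is
equivalent to a positive one~\cite{Lyn59}. It fails for two variables, and no
fixed number of extra variables restores it (Corollary~\ref{cor:lyndon}). We are
not aware of an earlier example in which negation lowers the width of a positive
sentence.

Ajtai and Gurevich~\cite{AG87} showed that a first-order sentence can be
monotone on finite structures without having a positive equivalent. Simpler
examples are due to Stolboushkin~\cite{Sto95} and Kuperberg~\cite{Kup23}. Iosti,
Kuperberg and Moreau~\cite{IKM25} separate monotone from positive for
alternation-free two-variable logic on words. These results concern finite
formulae. On words, for example, every monotone property is an infinite
disjunction of sentences of bounded width that are positive in the letter
predicates. Theorem~\ref{thm:finite} strengthens the theorem of Ajtai and
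Gurevich by excluding infinitary positive sentences of every finite width.

\para{On the proofs}
The lower bounds of~\cite{BC19,CMT26} use structures that $k$-variable logic
cannot distinguish. We need structures that two variables distinguish with
negation, but that many variables cannot distinguish without it. We obtain them
from list colouring. Koutris, Milo, Roy and Suciu~\cite{KMRS17} connect this
problem with queries containing inequalities, and Erd\H{o}s, Rubin and
Taylor~\cite{ERT80} relate it, for complete bipartite graphs, to
$2$-colourings of set systems.

Our random lists are analysed like the random formulae of Chv\'atal and
Szemer\'edi~\cite{CS88}. The pebble strategy adapts the online matching argument
of Feldman, Friedman and Pippenger~\cite{FFP88} to moves on both sides; related
matching games occur in~\cite{BG03,Ats04}. Simulating a union inside one
conjunctive query by means of auxiliary facts is also a known idea, see
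e.g.~\cite{GP03}. Here the query must supply those facts itself, within
width~$2$.

\para{Organisation}
Section~\ref{sec:prelims} fixes the definitions, and Section~\ref{sec:main}
states the results in full. Section~\ref{sec:ineq} treats inequalities.
Section~\ref{sec:disj} trades all inequalities for one disjunction, and
Section~\ref{sec:finite} treats sentences that are monotone on finite
structures. The appendix proves Proposition~\ref{prop:optimal}.

\section{Preliminaries}\label{sec:prelims}

We write $[n]$ for $\{1,\dots,n\}$. Graphs are finite, simple and non-empty.
The chromatic number of $G$ is $\chi(G)$ and its treewidth is $\tw(G)$.

\para{Structures and Logic}
Signatures are finite and consist of relation symbols of positive arity.
Structures are non-empty. Unless we say otherwise they are finite, and
\emph{equivalent} means equivalent on finite structures. First-order logic
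includes equality. A sentence of width $k$ can be written with $k$ variables by
renaming. We denote the logical width of $\varphi$ by $\logwidth(\varphi)$.

A \emph{QCQ} is a sentence built from relation atoms by $\land$, $\exists$ and
$\forall$. A \emph{conjunctive query} (\emph{CQ}) is a QCQ without $\forall$. In
a query \emph{with inequalities}, formulae $x \neq y$ also count as atoms. A
query is \emph{self-join-free} if each relation symbol occurs in it at most
once; $\neq$ is not a relation symbol.

A formula is \emph{positive} if it is built from relation atoms and equalities
by $\land$, $\lor$, $\exists$ and $\forall$. It is \emph{weakly positive} if
inequalities are allowed as well. A weakly positive sentence stays true when
tuples are added to relations. The \emph{positive width} $\poswidth(\varphi)$ is
the least width of a weakly positive sentence equivalent to $\varphi$. An
\emph{infinitary} formula may contain infinite conjunctions and disjunctions.

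\para{Pebble Games}
We use the injective existential pebble game of Kolaitis and Vardi~\cite{KV95},
with the usual additional move for universal quantifiers. It suffices to define
Duplicator's winning strategies.

\begin{definition}
A \emph{$k$-strategy} from $\A$ to $\B$ is a non-empty family $\F$ of injective
partial homomorphisms from $\A$ to $\B$, each of size at most $k$, that is
closed under restriction and satisfies the following for every $f \in \F$ with
$|f| < k$:
\begin{itemize}
\item (forth) every $a \in A$ is in the domain of some $f' \in \F$ with
$f' \supseteq f$;
\item (back) every $b \in B$ is in the range of some $f' \in \F$ with
$f' \supseteq f$.
\end{itemize}
We write $\A \Rrightarrow^k \B$ if a $k$-strategy exists.
\end{definition}

\begin{lemma}\label{lem:game}
If $\A \Rrightarrow^k \B$, then every weakly positive sentence of width at most
$k$, finite or infinitary, that holds in $\A$ also holds in $\B$.
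\end{lemma}

\begin{proof}
Let $\F$ be a $k$-strategy. We show by induction on subformulae $\psi$ that
$(\A,\sigma) \models \psi$ implies $(\B, f \circ \sigma) \models \psi$, whenever
$f \in \F$ and $\sigma$ maps the free variables of $\psi$ into $\dom(f)$.
Relation atoms, equalities and inequalities are preserved because $f$ is an
injective partial homomorphism. Conjunctions, disjunctions and vacuous
quantifiers are immediate.

If $\psi = Qx\,\psi'$ with $x$ free in $\psi'$, then $\psi$ has fewer than $k$
free variables. After restricting $f$ to $\ran(\sigma)$ we therefore have
$|f| < k$. For $Q = \exists$, apply (forth) to a witness in $A$. For
$Q = \forall$, apply (back) to an arbitrary $b \in B$, and use that $\psi'$
holds at the preimage of $b$.
\end{proof}

\para{List Queries}
For a graph $G$ with vertex set $V$, the \emph{list query} of $G$ is
\[
  \lambda_G := \exists (x_v)_{v \in V} \Bigl( \bigwedge_{v \in V} P_v(x_v)
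  \land \bigwedge_{\{v,w\} \text{ an edge of } G} x_v \neq x_w \Bigr).
\]
It is a self-join-free CQ with inequalities. We regard the elements of a
structure $\C$ as colours and $P_v^{\C}$ as the list of $v$. Then
$\C \models \lambda_G$ if and only if $G$ has a proper colouring from these
lists.

\section{Main Results}\label{sec:main}

The first two theorems make Theorem~\ref{thm:main} precise. We have not
optimised the constants. Both lower bounds come from Lemma~\ref{lem:game}, so
they also hold for infinitary sentences.

\begin{theorem}\label{thm:ineq}
For all sufficiently large $n$, there is a bipartite graph $G_n$ with at most
$2n$ vertices and at most $2^{13} n$ edges such that, both for $G = G_n$ and for
$G = K_{n,n}$,
\[
  \logwidth(\lambda_G) = 2
  \qquad\text{and}\qquad
  \poswidth(\lambda_G) > n/2^{24}.
\]
\end{theorem}

\begin{theorem}\label{thm:disj}
For every graph $G$ with vertex set $V$ and $r \geq 1$ edges, there is a CQ
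$\gamma_G$ with $O(|V|+r)$ atoms, over unary and binary symbols, such that
\[
  \varphi_G := \gamma_G \land \forall x \forall y\,(N(x,y) \lor E(x,y))
\]
is equivalent, on all finite and infinite structures, to an equality-free
sentence of width $2$. For the graphs $G_n$ of Theorem~\ref{thm:ineq}, we have
$\poswidth(\varphi_{G_n}) > n/2^{24}$.
\end{theorem}

The sentences $\varphi_G$ are positive, and hence preserved under surjective
homomorphisms. Their width-$2$ equivalents therefore give the following.

\begin{corollary}\label{cor:lyndon}
For every $k$, there is an equality-free two-variable sentence that is preserved
under surjective homomorphisms between arbitrary structures, but is not
equivalent to any positive $k$-variable sentence, even on finite structures.
\end{corollary}

Next, we show that neither the logical width nor the order of the number of
inequalities can be lowered. Part~(1) also shows that
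$\logwidth(\varphi_{G_n})$ is exactly $2$ for large $n$, which completes the
derivation of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:optimal}
\leavevmode
\begin{enumerate}
\item A weakly positive sentence of logical width $1$ has positive width $1$.
\item If $\varphi$ is a self-join-free CQ with $j$ inequalities, then
$\poswidth(\varphi) \leq \logwidth(\varphi) + j$.
\end{enumerate}
\end{proposition}

Hence, over self-join-free CQs with at most $j$ inequalities, the largest number
of variables that negation saves is $\Theta(j)$.

Finally, the gap can be infinite if monotonicity is required only on finite
structures. A sentence is \emph{monotone in $R$ on finite structures} if it
stays true in a finite structure when tuples are added to $R$. It is
\emph{positive in $R$} if its negation normal form contains no negated $R$-atom.

\begin{theorem}\label{thm:finite}
There is a first-order sentence of width $3$ that is monotone in a binary symbol
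$R$ on finite structures, and is not equivalent on finite structures to any
infinitary sentence of finite width that is positive in $R$.
\end{theorem}

Width $3$ is the least possible here. Suppose that $\theta(R)$ has width $2$ and
is monotone in $R$ on finite structures. Then the two-variable sentence
$\theta(R) \land \forall x \forall y\,(R(x,y) \to R'(x,y)) \land \neg\theta(R')$
has no finite model. Satisfiable two-variable sentences have finite
models~\cite{Mor75}, so $\theta$ is monotone in $R$ on all structures. By
Lyndon's theorem~\cite{Lyn59}, it is then equivalent to a first-order sentence
positive in $R$.

\section{Inequalities}\label{sec:ineq}

This section proves Theorem~\ref{thm:ineq}. We first compute the logical width,
and then construct structures $\A \Rrightarrow^k \B$ that disagree on the list
query.

\subsection{Logical Width over Unary Signatures}

\begin{proposition}\label{prop:unary}
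Let $\varphi$ be a QCQ with inequalities that has only unary relation symbols
and has a finite model. Then $\logwidth(\varphi)$ is the least size $t$ of a
model of $\varphi$. In particular, $\logwidth(\lambda_G) = \chi(G)$ for every
graph $G$.
\end{proposition}

\begin{proof}
Let $\mathcal{K}_s$ be the structure on $[s]$ in which every relation is full.
Adding tuples preserves $\varphi$, so $\mathcal{K}_t \models \varphi$. If
$t \geq 2$, then $\mathcal{K}_{t-1} \not\models \varphi$, whereas Duplicator
wins the ordinary $(t-1)$-pebble game~\cite{Imm82} on these two structures by
copying equalities. Thus $\logwidth(\varphi) \geq t$. For $t = 1$ this bound is
trivial.

For the upper bound, let the \emph{type} of an element be the set of relations
that contain it. Write $\A \approx \B$ if every type either has the same number
of elements in $\A$ and $\B$, this number being below $t$, or has at least $t$
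elements in both. Call the type \emph{small} in the first case and \emph{large}
in the second. There are finitely many $\approx$-classes. Each is defined by a
Boolean combination of statements ``at least $j$ elements have type $\tau$''
with $j \leq t$, and so by a sentence of width at most $t$. It remains to show
that $\A \approx \B$ and $\A \models \varphi$ imply $\B \models \varphi$.

Fix a type-preserving bijection $h$ from the elements of small type in $\A$ to
those in $\B$. For each large type $\tau$, fix distinct elements
$e_{\tau,1},\dots,e_{\tau,t}$ of that type in $\B$. Put $\varphi$ in prenex
form. The existential player wins its evaluation game on $\B$ by running her
winning strategies on $\A$ and on $\mathcal{K}_t$ in parallel.
\begin{itemize}
\item Suppose that the universal player chooses $b \in B$, of type $\tau$. In
$\A$ she records $h^{-1}(b)$ if $\tau$ is small, and any element of type $\tau$
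otherwise. In $\mathcal{K}_t$ she records $i$ if $b = e_{\tau,i}$, and $1$
otherwise.
\item Suppose that her strategies propose $a \in A$, of type $\tau$, and
$i \in [t]$. She plays $h(a)$ if $\tau$ is small, and $e_{\tau,i}$ otherwise.
\end{itemize}
Each variable gets the same type in $\A$ and $\B$, so all relation atoms hold in
$\B$. Suppose that $\varphi$ contains $x \neq y$ and that both variables get the
same value $b \in B$. If the type of $b$ is small, they get the same value in
$\A$, which is impossible. So the type $\tau$ of $b$ is large. Since $\varphi$
is satisfiable, one of $x,y$ is existentially quantified, and hence
$b = e_{\tau,i}$ for some $i$. Then both variables get the value $i$ in
$\mathcal{K}_t$, which is also impossible.
\end{proof}

\subsection{Defining $\A$ and $\B$}

For a family $L = (L_v)_{v \in V}$ of subsets of a set $X$ and for
$S \subseteq V$, let $L(S) := \bigcup_{v \in S} L_v$.

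\begin{definition}\label{def:AB}
Given such a family and $k \geq 1$, define two structures.
\begin{itemize}
\item The universe of $\A$ consists of $V$ and $k$ further elements, called
\emph{blanks}, and $P_v^{\A} := \{v\}$.
\item The universe of $\B$ is $X$, and $P_v^{\B} := L_v$.
\end{itemize}
\end{definition}

We choose the lists as follows. Let $V_1$ and $V_2$ be the sides of $K_{n,n}$,
and put
\[
  m := \lfloor n/64 \rfloor, \qquad X := [m], \qquad
  k := \lfloor n/2^{24} \rfloor = \lfloor m/2^{18} \rfloor.
\]
A set $Y \subseteq X$ \emph{defeats} a vertex $v$ if $v \in V_1$ and
$L_v \cap Y = \emptyset$, or if $v \in V_2$ and $L_v \subseteq Y$.

\begin{lemma}\label{lem:random}
For all sufficiently large $n$, there are lists $L_v \subseteq X$, for
$v \in V_1 \cup V_2$, such that:
\begin{enumerate}
\item $|L(S)| \geq 2|S|$ for every set $S$ of at most $2k$ vertices;
\item every $Y \subseteq X$ defeats more than $m$ vertices;
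\item at most $2^{13} n$ pairs $(v,w) \in V_1 \times V_2$ have
$L_v \cap L_w \neq \emptyset$;
\item at most $m$ pairs $(v,w) \in V_1 \times V_2$ have
$|L_v \cap L_w| \geq 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each list be the set of outcomes of four uniform draws from $X$, all draws
being independent. Note that $64m \leq n \leq 128m$.

If (1) fails for a set of size $s$, where $1 \leq s \leq 2k \leq m/2^{17}$, then
some $s$ lists lie inside some set of $2s$ colours. This has probability at most
\[
  \binom{2n}{s} \binom{m}{2s} \Bigl(\frac{2s}{m}\Bigr)^{4s}
  \leq \Bigl( \frac{2en}{s} \cdot e^2 \cdot \frac{4s^2}{m^2} \Bigr)^{s}
  \leq \Bigl( \frac{2^{15} s}{m} \Bigr)^{s}
  \leq 4^{-s}.
\]
Summing over $s$, we see that (1) fails with probability at most $1/3$.

Fix $Y \subseteq X$. If $|Y| \geq m/2$, each vertex of $V_2$ is defeated with
probability at least $1/16$. Otherwise, the same holds for each vertex of $V_1$.
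So the number of defeated vertices dominates a binomial variable with mean
$\mu = n/16 \geq 4m$. By the Chernoff bound, it is at most $m$ with probability
at most $e^{-9\mu/32} \leq e^{-9m/8}$. Hence (2) fails with probability at most
$2^m e^{-9m/8} = o(1)$.

Two lists intersect with probability at most $16/m$. The expected number of
pairs in (3) is thus at most $16n^2/m \leq 2^{11} n$, and by Markov's inequality
(3) fails with probability at most $1/4$. Two lists share two colours with
probability at most $\binom{4}{2}(4/m)^2$. The expected number of pairs in (4)
is thus $O(1)$, and (4) fails with probability $o(1)$. The four failure
probabilities sum to less than $1$ for large $n$.
\end{proof}

Fix such lists. To define $G_n$, delete one vertex from each pair counted
in~(4). Then join the remaining vertices $v \in V_1$ and $w \in V_2$ whenever
their lists intersect. By~(3), the graph $G_n$ has at most $2^{13} n$ edges, and
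\begin{equation}\label{eq:linear}
  |L_v \cap L_w| = 1 \quad \text{for every edge } \{v,w\} \text{ of } G_n.
\end{equation}
For the rest of this section, let $G$ be $K_{n,n}$ or $G_n$, and let $V$ be its
vertex set. Let $\A$ and $\B$ be given by Definition~\ref{def:AB} for
$(L_v)_{v \in V}$ and $k$.

\subsection{$\A$ and $\B$ disagree on $\lambda_G$}

\begin{lemma}\label{lem:disagree}
$\A \models \lambda_G$ and $\B \not\models \lambda_G$.
\end{lemma}

\begin{proof}
In $\A$, assign $v$ to $x_v$. Suppose that $G$ has a proper colouring from the
lists, and let $Y$ be the set of colours used on $V \cap V_1$. Then $Y$ defeats
no vertex of $V \cap V_1$. Vertices of $G$ on opposite sides are adjacent
whenever their lists intersect, so no vertex of $V \cap V_2$ has its colour in
$Y$. Hence $Y$ defeats only deleted vertices. There are at most $m$ of these,
contrary to Lemma~\ref{lem:random}(2).
\end{proof}

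\subsection{A $k$-strategy from $\A$ to $\B$}

Duplicator has to match the pebbled vertices to distinct colours from their
lists. She does so while keeping Hall's condition true for small sets of
unpebbled vertices. When Spoiler picks a colour, she answers with a blank if the
colour can be spared, and with a vertex that needs it otherwise.

\begin{lemma}\label{lem:strategy}
$\A \Rrightarrow^k \B$.
\end{lemma}

\begin{proof}
An injective partial map $f$ from $A$ to $X$ is a partial homomorphism exactly
when $f(v) \in L_v$ for all $v \in V \cap \dom(f)$. Put
$L_f(S) := L(S) \setminus \ran(f)$. Let $\F$ consist of the injective partial
homomorphisms $f$ with $|f| \leq k$ such that
\begin{equation}\label{eq:hall}
  |L_f(S)| \geq |S| \quad \text{for all } S \subseteq V \setminus \dom(f)
  \text{ with } |S| \leq 2k.
\end{equation}
The empty map belongs to $\F$ by Lemma~\ref{lem:random}(1).

\emph{Restriction.}
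Let $f'$ arise from $f \in \F$ by removing the pair $(a,b)$, and let
$S \subseteq V \setminus \dom(f')$ have size at most $2k$. If $a \notin S$, then
$L_{f'}(S) \supseteq L_f(S)$. If $a \in S$, then $L_{f'}(S)$ contains
$L_f(S \setminus \{a\})$ and the further colour $b$. In both cases
$|L_{f'}(S)| \geq |S|$.

\emph{Critical sets.}
Let $f \in \F$ with $|f| < k$. Call a set $S$ as in~\eqref{eq:hall}
\emph{critical} if $|L_f(S)| = |S|$. For a critical set,
Lemma~\ref{lem:random}(1) gives $2|S| - |f| \leq |S|$, so $|S| < k$. If $S$ and
$S'$ are critical, then $|S \cup S'| < 2k$ and
\[
  |L_f(S \cup S')| \leq |L_f(S)| + |L_f(S')| - |L_f(S \cap S')|
  \leq |S| + |S'| - |S \cap S'| = |S \cup S'|.
\]
Thus $S \cup S'$ is critical. So there is a critical set $W$, possibly empty,
that contains all others. By~\eqref{eq:hall} and Hall's theorem, there is a
bijection $g \colon W \to L_f(W)$ with $g(v) \in L_v$ for all $v \in W$. Every
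critical set $S$ satisfies $L_f(S) = g(S)$, since $g(S) \subseteq L_f(S)$ and
the two sets have the same size.

\emph{Safe pairs.}
Call a pair $(a,b)$ with $a \notin \dom(f)$ and $b \notin \ran(f)$ \emph{safe}
if either
\begin{enumerate}
\item[(i)] $a \in W$ and $b = g(a)$; or
\item[(ii)] $b \notin L_f(W)$, and $a$ is a blank or a vertex with $b \in L_a$.
\end{enumerate}
We claim that $f \cup \{(a,b)\} \in \F$ for every safe pair. This map is an
injective partial homomorphism of size at most $k$. A set $S$
violating~\eqref{eq:hall} for it would be critical for $f$, with $a \notin S$
and $b \in L_f(S) = g(S)$. In case~(i), this contradicts the injectivity of $g$.
In case~(ii), it contradicts $b \notin L_f(W)$.

\emph{Forth.}
Let $a \notin \dom(f)$. If $a \in W$, use~(i). If $a \in V \setminus W$,
then~\eqref{eq:hall} for $W \cup \{a\}$ gives a colour of $L_a$ outside
$\ran(f) \cup L_f(W)$, and we use~(ii). If $a$ is a blank, use~(ii) with any
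colour outside $\ran(f) \cup L_f(W)$. Such a colour exists because this set has
fewer than $2k \leq m$ elements.

\emph{Back.}
Let $b \notin \ran(f)$. If $b \in L_f(W)$, then $(g^{-1}(b),b)$ is safe.
Otherwise, one of the $k$ blanks lies outside $\dom(f)$ and forms a safe pair
with $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Lemmas~\ref{lem:game}, \ref{lem:disagree} and~\ref{lem:strategy} give
$\poswidth(\lambda_G) \geq k+1 > n/2^{24}$. The graph $G$ is bipartite. It has
an edge, since it cannot be coloured from the non-empty lists $L_v$. Hence
$\logwidth(\lambda_G) = \chi(G) = 2$ by Proposition~\ref{prop:unary}.
\end{proof}

\section{One Disjunction}\label{sec:disj}

This section proves Theorem~\ref{thm:disj}. Fix a graph $G$ with vertex set $V$,
and list its edges, oriented arbitrarily, as $(v_1,w_1),\dots,(v_r,w_r)$. Write
$\fm{cover}$ for $\forall x \forall y\,(N(x,y) \lor E(x,y))$.

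We replace $\neq$ in the list query by the relation $N$. Under $\fm{cover}$,
either a certain path of length three occurs, or the pairs outside $N$ between
two lists form a Cartesian product. In the second case, each $N$-atom is a
disjunction of two negated unary conditions, and width $2$ suffices. The rest of
the construction makes the query true in the first case, without using a second
disjunction.

\subsection{Defining $\gamma_G$}

The signature has unary symbols $F$ and $P_v$, for $v \in V$, and binary symbols
$N,E,M,S,T$. The list query on the $T$-successors of $c$ is
\[
  \fm{list}(c) := \exists (x_v)_{v \in V} \Bigl(
  \bigwedge_{v \in V} \bigl( T(c,x_v) \land P_v(x_v) \bigr) \land
  \bigwedge_{j \in [r]} N(x_{v_j},x_{w_j}) \Bigr).
\]
For $j \in [r]$, the path of length three is described by
\begin{align*}
  \beta_j(c) := \exists y \Bigl( & T(c,y) \land P_{w_j}(y) \land
  \exists x \Bigl( E(x,y) \land P_{v_j}(x) \land {} \\
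  & \exists y' \bigl( N(x,y') \land P_{w_j}(y') \land
  \exists x' ( E(x',y') \land P_{v_j}(x') ) \bigr) \Bigr) \Bigr).
\end{align*}
The following formulae supply the auxiliary elements:
\begin{align*}
  \fm{idle}(s) &:= S(s,s) \land \textstyle\bigwedge_{j \in [r]} \beta_j(s), \\
  \fm{exit}(c) &:= \exists z\, \bigl( S(c,z) \land F(z) \land \fm{idle}(z) \bigr), \\
  \fm{loop}(o) &:= T(o,o) \land N(o,o) \land \textstyle\bigwedge_{v \in V} P_v(o), \\
  \fm{start}(s) &:= \fm{idle}(s) \land \exists o\, \bigl( S(s,o) \land M(o,s)
     \land \fm{exit}(o) \land \fm{loop}(o) \bigr), \\
  \fm{switch}(c) &:= \fm{exit}(c) \land
     \exists s\, \bigl( S(s,c) \land \fm{start}(s) \bigr).
\end{align*}
Let $\fm{walk}(t_0)$ say that there are $t_1,\dots,t_{r+1}$ with
$S(t_{j-1},t_j)$ for all $j \in [r+1]$, with $\beta_j(t_j)$ for all $j \in [r]$,
and with $F(t_{r+1})$. We nest its quantifiers along the walk, so that it has
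width $2$. Finally, define
\[
  \gamma_G := \exists c\, \Bigl( \fm{switch}(c) \land \fm{list}(c) \land
  \exists t_0 \bigl( M(c,t_0) \land \fm{walk}(t_0) \bigr) \Bigr).
\]
This is a CQ. Each $\beta_j$ occurs in it four times, so it has $O(|V|+r)$
atoms. All of its building blocks except $\fm{list}$ have width at most $2$.

\subsection{An Equivalent Sentence of Width $2$}

Let $\fm{bad} := \exists c\, \bigl( \fm{switch}(c) \land \bigvee_{j \in [r]}
\beta_j(c) \bigr)$, a sentence of width $2$. The next two lemmas hold for finite
and infinite structures.

\begin{lemma}\label{lem:bad}
$\fm{bad}$ implies $\gamma_G$.
\end{lemma}

\begin{proof}
Suppose that $\fm{switch}(c)$ and $\beta_j(c)$ hold. Let $z$ witness
$\fm{exit}(c)$, let $s$ satisfy $S(s,c) \land \fm{start}(s)$, and let $o$
witness $\fm{start}(s)$. We show that $o$ witnesses $\gamma_G$.

We have $\fm{exit}(o)$, $S(s,o)$ and $\fm{start}(s)$, and hence
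$\fm{switch}(o)$. By $\fm{loop}(o)$, assigning $o$ to every $x_v$ satisfies
$\fm{list}(o)$. Moreover, $M(o,s)$ holds. Since $s$ and $z$ satisfy $\fm{idle}$,
the formula $\fm{walk}(s)$ is witnessed by $t_i = s$ for $i < j$, by $t_j = c$,
and by $t_i = z$ for $i > j$.
\end{proof}

Now define the following equality-free formulae of width $2$:
\begin{align*}
  \fm{left}_j(x) &:= \exists y\, \bigl( E(x,y) \land P_{w_j}(y) \land
     \exists c\, ( T(c,y) \land \fm{switch}(c) ) \bigr), \\
  \fm{right}_j(y) &:= \exists x\, \bigl( E(x,y) \land P_{v_j}(x) \bigr), \\
  \fm{list}^*(c) &:= \bigvee_{J \subseteq [r]} \; \bigwedge_{v \in V} \exists x
  \Bigl( T(c,x) \land P_v(x) \land
  \bigwedge_{\substack{j \in J \\ v_j = v}} \neg\fm{left}_j(x) \land
  \bigwedge_{\substack{j \in [r] \setminus J \\ w_j = v}} \neg\fm{right}_j(x) \Bigr).
\end{align*}

\begin{lemma}\label{lem:product}
In a structure satisfying $\fm{cover} \land \neg\fm{bad}$, the formulae
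$\fm{list}(c)$ and $\fm{list}^*(c)$ agree at every $c$ that satisfies
$\fm{switch}$.
\end{lemma}

\begin{proof}
Let $j \in [r]$, and let $a,b$ satisfy $P_{v_j}(a)$, $P_{w_j}(b)$ and $T(c,b)$.
We claim that
\[
  N(a,b) \iff \neg\fm{left}_j(a) \lor \neg\fm{right}_j(b).
\]
If $N(a,b)$ fails, then $E(a,b)$ holds by $\fm{cover}$. So $b$ and $c$ witness
$\fm{left}_j(a)$, and $a$ witnesses $\fm{right}_j(b)$. Conversely, suppose that
$b'$ and $c'$ witness $\fm{left}_j(a)$ and that $a'$ witnesses
$\fm{right}_j(b)$. If $N(a,b)$ held, then $(y,x,y',x') = (b',a,b,a')$ would
witness $\beta_j(c')$. As $c'$ satisfies $\fm{switch}$, this contradicts
$\neg\fm{bad}$.

By the claim, we may replace each atom $N(x_{v_j},x_{w_j})$ in $\fm{list}(c)$ by
$\neg\fm{left}_j(x_{v_j}) \lor \neg\fm{right}_j(x_{w_j})$. Distribute the
conjunction over these $r$ disjunctions, and let $J$ record where the first
alternative is taken. Each conjunct now involves just one of the variables
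$x_v$, so these variables can be quantified separately. The result is
$\fm{list}^*(c)$.
\end{proof}

Let $\gamma_G^*$ be $\gamma_G$ with $\fm{list}^*$ in place of $\fm{list}$. By
Lemmas~\ref{lem:bad} and~\ref{lem:product},
\begin{equation}\label{eq:two}
  \varphi_G \;\equiv\; \fm{cover} \land ( \fm{bad} \lor \gamma_G^* )
\end{equation}
on all structures. The right-hand side is equality-free and has width $2$.

\subsection{Transferring the Lower Bound}

Let $\C$ be a structure over the symbols $P_v$, with universe $C$. The structure
$\widehat{\C}$ has universe
$U := C \sqcup \{\el{s},\el{c},\el{o},\el{z},\el{d}\}$ and the relations
\begin{align*}
  P_v &:= P_v^{\C} \cup \{\el{o},\el{d}\}, \qquad F := \{\el{z}\}, \qquad
  M := \{(\el{c},\el{z}),(\el{o},\el{s})\}, \\
  S &:= \{(\el{s},\el{s}),(\el{s},\el{c}),(\el{s},\el{o}),
          (\el{c},\el{z}),(\el{o},\el{z}),(\el{z},\el{z})\}, \\
  T &:= (\{\el{c}\} \times C) \cup
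        \{(\el{s},\el{d}),(\el{z},\el{d}),(\el{o},\el{o})\}, \\
  E &:= \{(x,x) \mid x \in C\} \cup (U \times \{\el{d}\}), \\
  N &:= (U^2 \setminus E) \cup \{(\el{d},\el{d})\}.
\end{align*}
It satisfies $\fm{cover}$. On $C$, the relation $E$ is equality and $N$ is
inequality. Hence $\fm{list}(\el{c})$ holds if and only if
$\C \models \lambda_G$.

\begin{lemma}\label{lem:hat}
If $\C \models \lambda_G$, then $\widehat{\C} \models \varphi_G$. The converse
holds if $|P_{v_j}^{\C} \cap P_{w_j}^{\C}| \leq 1$ for all $j \in [r]$.
\end{lemma}

\begin{proof}
Each $\beta_j$ holds at $\el{s}$ and at $\el{z}$, with all four variables set to
$\el{d}$. So both elements satisfy $\fm{idle}$. It follows in turn that
$\fm{exit}(\el{c})$, $\fm{exit}(\el{o})$, $\fm{start}(\el{s})$ and
$\fm{switch}(\el{c})$ hold; for $\fm{start}(\el{s})$ we use that
$\fm{loop}(\el{o})$ holds. The constant walk witnesses $\fm{walk}(\el{z})$. So
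if $\C \models \lambda_G$, then $\el{c}$ witnesses $\gamma_G$.

Conversely, a witness of $\gamma_G$ has an $M$-successor, and so it is $\el{c}$
or $\el{o}$. If it is $\el{c}$, then $\C \models \lambda_G$. Suppose that it is
$\el{o}$. Then $\fm{walk}(\el{s})$ holds. Every $S$-walk from $\el{s}$ to
$\el{z}$ passes through $\el{o}$ or $\el{c}$, so some $\beta_j$ holds at one of
these two elements.

It cannot hold at $\el{o}$, whose only $T$-successor $\el{o}$ has no
$E$-predecessor. So let $y,x,y',x'$ witness $\beta_j(\el{c})$. Then $y \in C$,
and $E(x,y)$ forces $x = y$. Next, $N(x,y')$ forces
$y' \notin \{y,\el{d}\}$, and then $E(x',y')$ forces $x' = y' \in C$. Thus $y$
and $y'$ are distinct elements of $P_{v_j}^{\C} \cap P_{w_j}^{\C}$, contrary to
the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disj}]
The first assertion is~\eqref{eq:two}. For the second, take $G = G_n$, with $k$,
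$\A$ and $\B$ as in Section~\ref{sec:ineq}. Lemmas~\ref{lem:disagree}
and~\ref{lem:hat}, together with~\eqref{eq:linear}, give
$\widehat{\A} \models \varphi_G$ and $\widehat{\B} \not\models \varphi_G$.

Let $\F$ be the strategy of Lemma~\ref{lem:strategy}. Consider all maps of size
at most $k$ that are the union of some $f \in \F$ and the identity on some of
the five new elements. Such a map preserves each $P_v$. Membership of a tuple in
any other relation depends only on which new elements occur in which positions,
and on which of the old entries are equal. So these relations are preserved too.
Closure under restriction, (forth) and (back) are inherited from $\F$. Hence
$\widehat{\A} \Rrightarrow^k \widehat{\B}$, and Lemma~\ref{lem:game} gives
$\poswidth(\varphi_G) \geq k+1 > n/2^{24}$.
\end{proof}

\section{Monotonicity on Finite Structures}\label{sec:finite}

This section proves Theorem~\ref{thm:finite}. One sentence must now handle
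arbitrarily many lists, so the lists become part of the structure. They will be
the lines of an affine plane.

\subsection{Defining the Sentence}

The signature has three unary symbols, whose elements we call \emph{points},
\emph{lines} and \emph{sets}. It has binary symbols for incidence and
membership, and three further binary symbols $C_1$, $C_2$ and $R$. An element
$z$ is a \emph{code} of the pair $(x,y)$ if $C_1(z,x)$ and $C_2(z,y)$. Let
$\alpha$ be the conjunction of the following conditions, none of which mentions
$R$.
\begin{enumerate}
\item[(A1)] No element is both a point and a line.
\item[(A2)] Two distinct lines are incident with at most one common point.
\item[(A3)] If $Z$ is a set, $l \in Z$ is a line, and $p \notin Z$ is a point
incident with $l$, then some set $Z'$ has exactly the members
$(Z \setminus \{l\}) \cup \{p\}$.
\item[(A4)] $C_1$ and $C_2$ are partial functions. Every point--line pair has a
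code, and so does every pair consisting of a set and a code of a point--line
pair.
\end{enumerate}

For an element $x$, let $R[x]$ be the collection of lines $l$ with $R(x,l)$. If
$R[x] = \{l\}$, we say that $x$ has \emph{kind} $l$. If $|R[x]| \geq 2$ and a
point $p$ is incident with all lines in $R[x]$, then $x$ has \emph{kind} $p$. If
$|R[x]| \geq 2$ and there is no such point, then $x$ is \emph{wild}. Under
$\alpha$, every element has at most one kind. Let $\theta$ say that $\alpha$
holds, together with at least one of the following:
\begin{enumerate}
\item[(D1)] some element is wild;
\item[(D2)] some point is the kind of two distinct elements;
\item[(D3)] there is a set each of whose members is the kind of some element.
\end{enumerate}

\begin{lemma}\label{lem:three}
The sentence $\theta$ can be written with width $3$.
\end{lemma}

\begin{proof}
The conditions ``$|R[x]| \geq 2$'' and ``$p$ is incident with all lines in
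$R[x]$'' have width $3$. Hence so do ``$x$ has kind $t$'' and (D1)--(D3).
Conditions (A1) and (A4) have width at most $3$ as they stand.

Given (A4), a single variable $z$ can range over point--line pairs $(p,l)$, or
over triples $(Z,p,l)$, through their codes. Each component $u$ is then defined
from $z$ by a formula $\kappa(z,u)$ of width at most $3$. An atom $\eta(u,y)$
relating a component to another variable becomes
$\exists u\,(\kappa(z,u) \land \eta(u,y))$. An atom relating two components
becomes $\exists u \exists u'\,(\kappa(z,u) \land \kappa'(z,u') \land
\eta(u,u'))$. Both have width $3$.

Now (A2) needs only a code of $(p,l)$, a second point and a second line.
Likewise, (A3) needs only a code of $(Z,p,l)$, the set $Z'$, and a variable
ranging over possible members.
\end{proof}

\begin{lemma}\label{lem:monotone}
The sentence $\theta$ is monotone in $R$ on finite structures.
\end{lemma}

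\begin{proof}
By finiteness, it suffices to add one pair to $R$ in a model of $\theta$. This
preserves $\alpha$ and enlarges $R[x]$ for at most one element $x$. Wild
elements stay wild. So we may assume that $R[x]$ grows and that no element is
wild before or after the change.

If $R[x]$ was empty, then no element loses its kind. The same holds if the kind
of $x$ was a point, because by (A2) its new kind is that same point. In both
cases, (D2) and (D3) are preserved.

Otherwise, the kind of $x$ changes from a line $l$ to a point $p$ incident with
$l$. This preserves (D2). Suppose that (D3) held, with witness $Z$. If
$l \notin Z$, then $Z$ is still a witness. If $p \in Z$, then an element other
than $x$ has kind $p$, so (D2) now holds. If $l \in Z$ and $p \notin Z$, then
the set $Z'$ from (A3) is a witness.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
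By Lemmas~\ref{lem:three} and~\ref{lem:monotone}, it remains to exclude, for
every prime $k$, an infinitary sentence of width at most $k$ that is positive in
$R$ and equivalent to $\theta$.

The affine plane over $\mathbb{F}_k$ has $k^2$ points and $k^2+k$ lines. Each
line has $k$ points, and each point lies on $k+1$ lines. Let $D$ consist of
these points and lines, of all sets formed by exactly $k^2+k$ of them, and of
one code for each pair required by (A4). Interpret all symbols other than $R$ on
$D$ in the evident way. Then $\alpha$ holds, since the exchange in (A3)
preserves the size of a set. We extend $D$ in two ways by elements that occur in
no relation other than $R$.
\begin{itemize}
\item The structure $\A$ has an element $a_l$ for each line $l$, and $k$ blanks.
The relation $R^{\A}$ consists of the pairs $(a_l,l)$.
\item The structure $\B$ has an element $b_p$ for each point $p$. The relation
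$R^{\B}$ consists of the pairs $(b_p,l)$ with $p$ on $l$.
\end{itemize}
Both structures satisfy $\alpha$. In $\A$, the set of all lines witnesses (D3).
In $\B$, each $b_p$ has kind $p$, and $R[x]$ is empty for all other $x$. So (D1)
and (D2) fail. Condition (D3) fails as well, since only $k^2$ kinds occur. Thus
$\A \models \theta$ and $\B \not\models \theta$.

Let $\F$ consist of the injective partial maps of size at most $k$ that fix
elements of $D$, send elements outside $D$ to elements outside $D$, and send
$a_l$ only to elements $b_p$ with $p$ on $l$. These maps preserve $R$, the other
relations, and the complements of the other relations. The family is closed
under restriction. It satisfies (forth) because every line has $k$ points. It
satisfies (back) because a new $b_p$ can be answered by an unused blank.

So $\F$ is a $k$-strategy between the expansions of $\A$ and $\B$ by the
complements of all relations other than $R$. Over these expansions, a sentence
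positive in $R$ can be read as a weakly positive sentence of the same width. By
Lemma~\ref{lem:game}, no such sentence of width at most $k$ is equivalent to
$\theta$.
\end{proof}

\section{Conclusions}

Negation does not lower the width of existential-positive queries or of
self-join-free QCQs. With inequalities, or with one disjunction under universal
quantifiers, it can lower the width from linear in the number of atoms to $2$.
These results limit extensions of the conjecture of~\cite{CMT26}, but do not
decide the conjecture itself. They also concern width alone: the width-$2$
sentences constructed here are exponentially long.

Two questions remain. First, the logical width of a self-join-free CQ is its
treewidth plus one, whereas that of a list query is a chromatic number. Which
parameter describes self-join-free CQs that have both inequalities and relations
of higher arity? Second, Proposition~\ref{prop:optimal}(2) assumes that there
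are no self-joins and no universal quantifiers. Without these assumptions, can a
single inequality cause an unbounded gap between logical and positive width?

\appendix

\section{Proof of Proposition~\ref{prop:optimal}}

\begin{proof}[Proof of part (1)]
Let $\varphi$ be weakly positive and of logical width $1$. If it has no finite
model, it is equivalent to $\exists x\,(x \neq x)$. Otherwise, let the
\emph{type} of an element $a$ be the set of symbols $R$ such that
$R(a,\dots,a)$ holds. The truth of a width-$1$ sentence, and hence of $\varphi$,
depends only on which types occur.

Let $\tau_a(x)$ be the conjunction of $x = x$ and the atoms $R(x,\dots,x)$ for
$R$ in the type of $a$. For a model $\A$ of $\varphi$, put
\[
  \delta_{\A} := \bigwedge_{a \in A} \exists x\, \tau_a(x) \;\land\;
  \forall x \bigvee_{a \in A} \tau_a(x).
\]
These sentences are positive and have width $1$, and there are finitely many of
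them up to equivalence. Clearly $\varphi$ implies their disjunction.

Conversely, let $\B \models \delta_{\A}$. Let $C$ be the set of pairs
$(a,b) \in A \times B$ such that the type of $a$ is contained in that of $b$.
Then $C$ projects onto both $A$ and $B$. Define $\C_1$ and $\C_2$ on $C$ by
giving $(a,b)$ the type of $a$ and the type of $b$, respectively, with no other
tuples. The structure $\C_1$ has the same types as $\A$, so it satisfies
$\varphi$. So does $\C_2$, which arises from $\C_1$ by adding tuples. As $\B$
has the same types as $\C_2$, we get $\B \models \varphi$.
\end{proof}

\begin{proof}[Proof of part (2)]
We use two known facts about a CQ whose graph has treewidth $w$, where the graph
joins variables that occur in a common atom. The query can be rewritten to width
$w+1$~\cite[Corollary~8.3]{CM26}. If it is self-join-free, its logical width is
$w+1$~\cite{BC19,CMT26}.

We may assume that $\varphi$ is prenex. We may also assume that it contains no
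atom $x \neq x$, as otherwise its positive width is $1$. Let $H$ be the graph on
its variables given by the relation atoms alone. Adding an edge raises treewidth
by at most one, so the first fact gives
$\poswidth(\varphi) \leq \tw(H) + 1 + j$.

It remains to show that $\logwidth(\varphi) \geq \tw(H)+1$. This is trivial if
$\varphi$ has no relation atom. Otherwise, deleting the inequalities leaves a
self-join-free CQ $\varphi^-$, whose logical width is $\tw(H)+1$ by the second
fact. Let $t$ be the number of variables of $\varphi$. For a structure $\C$, let
$\C[t]$ have universe $C \times [t]$, with a tuple in a relation exactly when
its tuple of first coordinates is. Distinct variables can be given distinct
second coordinates, so $\C \models \varphi^-$ if and only if
$\C[t] \models \varphi$.

Now let $\psi$ be any first-order sentence equivalent to $\varphi$. Working from
the outside in, replace each subformula $\exists x\,\psi'$ by a disjunction of
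$t$ copies of it, and each $\forall x\,\psi'$ by a conjunction of $t$ copies,
one for each second coordinate of $x$. Replace an equality $x = y$ by $x \neq x$
wherever $x$ and $y$ have been given different second coordinates. The resulting
sentence is no wider than $\psi$, and it holds in $\C$ exactly when
$\C[t] \models \psi$. It is therefore equivalent to $\varphi^-$, and so $\psi$
has width at least $\tw(H)+1$.
\end{proof}

\end{document}
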